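# The price of anonymous fully distributed consensus tracking for linear MASs with delays: exact settling time and sharp peak error

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully distributed protocols use no global information about the graph. This paper determines what that costs under delays when the protocol is also anonymous, meaning that all followers run the same deterministic rule. The agents are identical, linear and controllable, with state matrix $A$ and known input delay $\tau$. Each follower measures one weighted sum of relative states and receives the weighted sum of its neighbors' messages with latency $0<h\le\tau$. The worst case is taken over leader-rooted weighted digraphs with at most $N\ge4$ followers and diameter at most $D<N$.

First, for a leader without input and matched disturbances from a known exosystem, the infimal settling time is exactly $\tau+(N+D-1)h$. It is $\tau+Dh$ when the followers know the graph and their positions in it.

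Second, suppose the initial errors, the disturbances and the unknown leader's input have a known bound. Let $\alpha$ be the spectral abscissa of $A$, and let $\rho$ bound the share of a follower's weight that is placed on other followers. If $\rho e^{\alpha h}<1$, the optimal peak error is bounded independently of $N$ and $D$. If $\rho e^{\alpha h}>1$, it equals $\rho^{N+D}\|e^{A(N+D)h}\|$ up to constant factors, against $\rho^{D}\|e^{ADh}\|$ with the graph and positions known.

The lower bounds cover all nonlinear, adaptive and time-varying rules. The matching protocols do not know $N$, $D$ or $\rho$, but they use exact messages of growing length.

## 1. Introduction

Consensus control of multi-agent systems (MASs) aims at agreement through local measurements [1]. Classical protocols for general linear agents depend on a Laplacian eigenvalue, which is global information. Adaptive coupling gains remove this dependence [2], and the resulting protocols are called fully distributed. The usual argument for them is that they suit large networks. Recent designs also handle bounded disturbances for delay-free agents [3].

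Input delays are commonly compensated by the reduction technique [4]. Jiang, Peng, Rahmani, Hu and Wen [5] combined it with an adaptive extended state observer. They proposed fully distributed protocols for possibly unstable agents with disturbances and an unknown leader. Their followers exchange observer states and input histories instantaneously.

Other designs restrict the dynamics. The results for large delays in [6] and the scale-free protocols in [7] exclude exponentially unstable agents, and [8] excludes an exponentially unstable leader. For unstable discrete-time agents, linear protocols face a trade-off between instability and graph spectrum [9]. That trade-off does not constrain adaptive protocols. These works leave open whether any fully distributed protocol can perform well on large networks once every exchange takes time.

The closest results on speed come from two other areas. Minimal polynomials give finite-time consensus values [10], and an agent can find its polynomial from about $2N$ of its own samples [11]. In distributed computing, symmetry arguments for anonymous networks go back to Angluin [12]. Boldi and Vigna [13] showed that the optimal time for universal self-stabilization is $N+D$ rounds, or $D+1$ with identifiers. Di Luna and Viglietta [14] obtained linear bounds for dynamic networks by finding a round in which no class of agents splits. Thus the count $N+D$, the symmetry method and the use of such a round have precedents. Those results concern computation, and do not bound the error of an unstable plant that is being disturbed while the computation runs.

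This paper answers the performance question for the agent and measurement model of [5], with arbitrary nonnegative weights and a link latency $0<h\le\tau$. Throughout, a *fully distributed* protocol is one deterministic rule, used by every follower on every graph. A *graph-aware* protocol may depend on the graph and on the follower's index. With the notation of the abstract, the optimal worst-case values are as follows.

| | Graph-aware | Fully distributed |
|---|---|---|
| Settling time (no leader input) | $\tau+Dh$ | $\tau+(N+D-1)h$ |
| Order of peak error, $\rho e^{\alpha h}<1$ | $1$ | $1$ |
| Order of peak error, $\rho e^{\alpha h}>1$ | $\rho^{D}\Vert e^{ADh}\Vert$ | $\rho^{N+D}\Vert e^{A(N+D)h}\Vert$ |

The main contribution is the last row. Above the threshold, no adaptive law avoids a peak that is exponential in $N$. This holds even on complete weighted graphs in which every follower is connected to the leader, where a graph-aware protocol has a peak independent of $N$.

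Two constructions make the bounds meet. One is a pair of networks that stay indistinguishable as long as possible while their states differ as much as possible. The other is an adaptive observer that uses only weighted sums and loses at most $N-1$ rounds over the whole infinite horizon. The price is therefore confined to the transient. Distinct labels remove most of it (Remark 2).

The upper bounds are achievability results. They assume exact messages and arithmetic, and the message length grows with time.

## 2. Preliminaries and model formulation

### 2.1. Mathematical preliminaries

The leader has index $0$, and $\mathbb F$ is the set of followers. The weights satisfy $a_{ij}\ge0$ and $a_{ii}=0$, where $a_{ij}>0$ means an edge from $j$ to $i$. The leader has no incoming edge. For $i,j\in\mathbb F$ put
$$l_{ii}=a_{i0}+\sum_{j\in\mathbb F}a_{ij},\qquad l_{ij}=-a_{ij}\ (j\ne i),\qquad \mathcal L_1=[l_{ij}].$$

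Let $\operatorname{dist}(j,i)$ be the least number of edges of a path from $j$ to $i$. The *diameter* is the largest finite distance between two followers. All graphs are *leader-rooted*: every follower can be reached from the leader.

Define $P=[a_{ij}/l_{ii}]_{i,j\in\mathbb F}$ and $M=I-P$. Since the graph is leader-rooted, some power of $P$ has all row sums below $1$. Hence
$$M^{-1}=\sum_{l\ge0}P^l,\qquad (M^{-1})_{ij}=0\ \text{ if }\operatorname{dist}(j,i)=\infty. \tag{1}$$

Vector norms are Euclidean, and matrix norms are induced by them. The symbol $\mathbf 1$ denotes the all-ones vector, and $\mathbf e_1$ the first unit vector. If $\alpha$ is the largest real part of an eigenvalue of $A$, the Jordan form gives an integer $\kappa\ge0$ and constants $c_1,c_2>0$ with
$$c_1(1+t)^\kappa e^{\alpha t}\le\|e^{At}\|\le c_2(1+t)^\kappa e^{\alpha t},\qquad t\ge0. \tag{2}$$

### 2.2. Model formulation

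As in [5], the agents obey
$$\dot x_i(t)=Ax_i(t)+Bu_i(t-\tau)+Ew_i(t),\qquad i\in\{0\}\cup\mathbb F.$$
The followers' inputs vanish before time $0$. The tracking error $\tilde x_i=x_i-x_0$ satisfies
$$\dot{\tilde x}_i=A\tilde x_i+Bu_i(t-\tau)+d_i,\qquad d_i=E(w_i-w_0)-Bu_0(t-\tau). \tag{3}$$

Follower $i$ measures only
$$\xi_i=a_{i0}(x_i-x_0)+\sum_{j\in\mathbb F}a_{ij}(x_i-x_j)=\sum_{j\in\mathbb F}l_{ij}\tilde x_j .$$
It also broadcasts a message $p_i(t)$ and, for $t\ge h$, receives $\sum_{j\in\mathbb F}a_{ij}p_j(t-h)$. Messages may lie in any real vector space.

**Assumption 1.** $(A,B)$ is controllable. The agent model and the constants $0<h\le\tau$ are known, and the followers share a clock.

**Definition 1.** The *record* of follower $i$ at time $t$ consists of $a_{i0}$, $l_{ii}$ and everything it has measured and received up to $t$. A protocol determines $u_i(t)$ and $p_i(t)$ from $t$ and this record. It is *fully distributed* if the same deterministic map is used for all followers and all graphs. It is *graph-aware* if the map may depend on the graph and on $i$.

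The only regularity required is that the resulting inputs are locally integrable. Solutions are then uniquely determined by the method of steps.

**Remark 1.** The exchange in [5] has this weighted-sum form, with $h=0$. Because formal linear combinations are allowed as messages, a follower can learn the total weight of the neighbors that sent any given message. For $0$–$1$ weights, this is the full unlabelled list of its neighbors' messages.

**Definition 2.** For $N\ge4$, $1\le D\le N-1$ and $0<\rho\le1$, the class $\mathbb G(N,D,\rho)$ consists of the leader-rooted graphs with at most $N$ followers, diameter at most $D$, and
$$\sum_{j\in\mathbb F}a_{ij}\le\rho\,l_{ii}\qquad\text{for all } i\in\mathbb F .$$

For $\rho=1$ the last condition is no restriction.

## 3. Main results

Subsections 3.1 and 3.2 establish the lower bounds and the observer. Subsections 3.3 and 3.4 apply them without and with the leader's input. Subsection 3.5 removes the communication link.

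### 3.1. Networks that a follower cannot tell apart

In this subsection $d_i=0$. The protocol is arbitrary, and it may be designed with knowledge of $N$, $D$ and $\rho$.

**Lemma 3.1.** *Run one fully distributed protocol on two networks with followers $1,\dots,N$, and mark the second by primes. Let $2\le b\le N$, let $o$ be a follower, and suppose that:*

1. *the triple $(a_{i0},l_{ii},\xi_i(0))$ is the same in both networks for each $i$, and is the same for all $i\ge2$;*
2. *for followers $i\ge j+2$, the weight $a_{ij}$ depends only on $j$;*
3. *$a'_{ij}=a_{ij}$ unless $i=1$ and $j\ge b$;*
4. *$\operatorname{dist}(1,o)\ge D$ in the first network.*

*Then, at $T=\tau+(b+D)h$,*
$$\tilde x_o(T)-\tilde x'_o(T)=e^{AT}\big(\tilde x_o(0)-\tilde x'_o(0)\big).$$

*Proof.* Let $I_i^k$ be the record of follower $i$ on $[0,(k+1)h)$, and put $f_j(t)=\int_0^te^{A(t-s)}Bu_j(s-\tau)\,ds$. Then
$$\xi_i(t)=e^{At}\xi_i(0)+l_{ii}f_i(t)-\sum_{j\in\mathbb F}a_{ij}f_j(t). \tag{4}$$
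Since $h\le\tau$, the record $I_i^0$ is determined by the triple in condition 1. For $k\ge1$ and $t<(k+1)h$, both $f_j(t)$ and $p_j(t-h)$ are fixed functions of $I_j^{k-1}$. This gives the following rule.

(R) *$I_i^k$ is a fixed function of $I_i^{k-1}$ and of the total weight that $i$ places on each value of $I_j^{k-1}$, $j\in\mathbb F$.*

We claim that, for $0\le k\le b-1$,
$$I_i^k=I_i'^k\ \text{ for all } i,\qquad I_i^k\ \text{ is the same for all } i\ge k+2. \tag{5}$$
For $k=0$ this is condition 1. Assume it for $k-1$, so that all followers $j\ge k+1$ share one record $I_j^{k-1}$.

The networks differ only in how follower $1$ distributes a fixed total weight among the followers $j\ge b\ge k+1$. Thus (R) gives the first assertion. By condition 2, all followers $i\ge k+2$ place the same weight on each $j\le k$. By condition 1, they place the same remaining weight on the shared record. Thus (R) also gives the second assertion.

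Next, for $k\ge b-1$, we have $I_i^k=I_i'^k$ whenever $\operatorname{dist}(1,i)>k-b$. For $k=b-1$ this is (5). For $k\ge b$, such an $i$ differs from $1$, so its weights agree in both networks. It and its in-neighbors are at distance greater than $k-1-b$ from follower $1$. Induction and (R) therefore apply.

Taking $i=o$ and $k=b+D-1$ shows that $u_o=u_o'$ on $[0,(b+D)h)$. Hence $f_o(T)=f_o'(T)$. ∎

**Lemma 3.2.** *Let $\epsilon>0$. For every protocol of the kind listed below, there are a graph in $\mathbb G(N,D,\rho)$, initial errors with $\|\tilde x_i(0)\|\le\epsilon$, and a follower $o$ such that*
$$\|\tilde x_o(T)\|\ge c\,\epsilon\,\|e^{AT}\|.$$

*(a) Fully distributed, $\rho<1$: $\ T=\tau+(N+D-1)h$ and $c=\dfrac{(1-\rho)^2}{2e^2}\rho^{N+D-1}$.*

*(b) Fully distributed, $\rho=1$: $\ T=\tau+(N+D-2)h$ and $c=1/8$.*

*(c) Graph-aware: $\ T=\tau+Dh$ and $c=\rho^D$.*

*Proof.* In each case choose $v$ with $\|v\|=\epsilon$ and $\|e^{AT}v\|=\epsilon\|e^{AT}\|$.

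*A common construction for (a) and (b).* Let $\Pi$ be an $N\times N$ stochastic matrix with zero diagonal, positive subdiagonal, zeros below the subdiagonal, and $\Pi_{1N}=1$. Let $\Pi'$ be the same matrix with that entry moved to position $(1,b)$.

Put $Q_{ij}=1$ if $j\ge D$ and $j\ne i$, and $Q_{ij}=0$ otherwise. For $0<\sigma\le N^{-2}$ and $r_i\in(0,\rho]$ with $r_1<1$, define
$$a_{ij}=r_i\big(\sigma Q_{ij}+\beta_i\Pi_{ij}\big),\qquad \beta_i=1-\sigma\sum_jQ_{ij},\qquad a_{i0}=1-r_i .$$
Define $a'$ in the same way from $\Pi'$. Then $l_{ii}=1$ and $\beta_i\ge1-1/N$.

Both graphs contain the path $0\to1\to\dots\to N$, and each follower $j\ge D$ has an edge to every other follower. So both belong to $\mathbb G(N,D,\rho)$. A follower $j<D$ has no edge to an index above $j+1$. Hence $o=D+1$ satisfies $\operatorname{dist}(1,o)=D$, and conditions 2–4 of Lemma 3.1 hold.

For $y\in\mathbb R^N$ put
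$$z=\mathcal L_1^{-1}y,\qquad z'=\mathcal L_1'^{-1}y,\qquad \bar z=\max_i\max\{|z_i|,|z_i'|\}.$$
Use the initial errors $z_iv/\bar z$ and $z_i'v/\bar z$. Condition 1 holds if $r_i$ and $y_i$ are constant for $i\ge2$. By Lemma 3.1, one of the two networks then satisfies the asserted inequality with the constant
$$|z_o-z_o'|/(2\bar z). \tag{6}$$

*(a)* Take $\Pi_{i,i-1}=1$ for $i\ge2$, $b=N-1$, $r_i=\rho$, $\sigma=N^{-2}$ and $y=\mathbf e_1$. Write $\gamma=\rho(1-1/N)$. By (1),
$$\gamma^{i-1}\le z_i,\ z_i'\le(1-\rho)^{-1}.$$

Followers $i>D$ place no weight on followers below $D$, so $\max_{i>D}z_i\le\rho\max_{j\ge D}z_j$. The latter maximum is therefore $z_D$, and
$$z_D-z_{D+1}\ge(1-\rho)z_D\ge(1-\rho)\gamma^{D-1}.$$

For $i\ge D+1$, row $i$ of $\mathcal L_1z=y$ reads
$$(1+\rho\sigma)z_i=\rho\sigma\sum_{j\ge D}z_j+\rho\big(1-\sigma(N-D)\big)z_{i-1}.$$
Subtracting consecutive rows gives, for $i\ge D+2$,
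$$z_{i-1}-z_i=\frac{\rho(1-\sigma(N-D))}{1+\rho\sigma}\,(z_{i-2}-z_{i-1}).$$
The factor is at least $\rho(1-\sigma(N-D+1))\ge\gamma$. Hence $z_{N-1}-z_N\ge(1-\rho)\gamma^{N-2}$.

Finally,
$$\mathcal L_1'(z'-z)=(\mathcal L_1-\mathcal L_1')z=\rho\beta_1(z_{N-1}-z_N)\,\mathbf e_1,$$
so $z'-z=\rho\beta_1(z_{N-1}-z_N)z'$. It follows that
$$z_o'-z_o\ge(1-\rho)\gamma^{N+D-1}\ge e^{-2}(1-\rho)\rho^{N+D-1}.$$
The last step uses $N+D-1\le2(N-1)$ and $(1-1/N)^{N-1}\ge e^{-1}$. Now apply (6).

*(b)* Take $b=N-2$, $r_1=1/2$, $r_i=1$ for $i\ge2$, and $y=(0,1,\dots,1)^T$. Let $\Pi_{i,i-1}=1$ for $i\ge2$, except in row $N-1$, where
$$\Pi_{N-1,N-2}=2/N,\qquad \Pi_{N-1,N}=1-2/N .$$
Put $H_i=i-1$ for $i\le N-2$, $H_{N-1}=2N-4$ and $H_N=2N-3$.

At $\sigma=0$ both graphs are still leader-rooted, and substitution gives
$$z_i=H_N+H_i,\qquad z_i'=H_{N-2}+H_i .$$
So (6) equals $N/(8N-12)>1/8$. By continuity, it exceeds $1/8$ for small $\sigma>0$.

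*(c)* Take $D+1$ followers, with $a_{10}=1$ and with $a_{i,i-1}=\rho$, $a_{i0}=1-\rho$ for $i\ge2$. Compare the initial errors $\rho^{i-1}v$ and $-\rho^{i-1}v$. In both runs $\xi_i(0)=0$ for $i\ge2$.

By (4) and induction on $k$, each follower $i\ge k+2$ has the same record $I_i^k$ in both runs. So $o=D+1$ applies the same input on $[0,Dh)$. Its two errors at time $T$ differ by $2\rho^De^{AT}v$. ∎

### 3.2. A fully distributed adaptive observer

Fix $\eta\in(0,h]$. Round $m\ge0$ takes place at
$$t_m=mh+(2-2^{-m})\eta .$$
A message sent at one round arrives before the next. So one round multiplies by $P$ any vector whose entries are held by the followers.

Let $\omega[0],\omega[1],\dots$ be unknown matrices with one row $\omega_i[k]$ per follower. Rows are read as column vectors when agent matrices act on them. At round $k$, follower $i$ learns row $i$ of $y[k]=M\omega[k]$, and it wants to find $\omega_i[k]$. The observer has three steps.

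**Step 1: collect data.** Let $Z[-1]=\mathbf 1$. For $m\ge0$, let $Z[m]$ list, in a fixed order, the columns of
$$P^l\mathbf 1\quad(0\le l\le m+1),\qquad P^ly[k]\quad(k,l\ge0,\ k+l\le m).$$
Follower $i$ knows its row $Z_i[0]$ at round $0$, because $(P\mathbf 1)_i=1-a_{i0}/l_{ii}$. All followers broadcast their rows at each round, so follower $i$ knows $Z_i[m]$ at round $m$.

**Step 2: spread linear relations.** For each $q\ge0$ and $m\ge q$, the followers compute
$$\Sigma_i[q|q]=Z_i[q]^TZ_i[q],\qquad \Sigma_i[q|m+1]=\tfrac12\Big(\Sigma_i[q|m]+\sum_jP_{ij}\Sigma_j[q|m]\Big).$$
Thus $\Sigma_i[q|m]$ is a combination, with positive coefficients, of the matrices $Z_j[q]^TZ_j[q]$ with $\operatorname{dist}(j,i)\le m-q$. Its kernel is the common kernel of these rows.

For $k\le q$, all columns of $y[k]$, $Z[q-1]$ and $PZ[q-1]$ occur in $Z[q]$. From $\Sigma_i[q|m]$, follower $i$ can therefore find all coefficient matrices $\Theta$ that satisfy
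$$\big(y[k]-MZ[q-1]\Theta\big)_j=0\qquad\text{whenever }\operatorname{dist}(j,i)\le m-q. \tag{7}$$

**Step 3: estimate.** At round $m\ge k$, follower $i$ takes the least $q\in[k,m]$ for which (7) is solvable. With the solution $\Theta$ of least Frobenius norm, it sets
$$g_i[k|m]=Z_i[q-1]\Theta .$$
If there is no such $q$, it sets $g_i[k|m]=0$.

**Lemma 3.3.** *On every graph in $\mathbb G(N,D,\rho)$, the equality $g_i[k|m]=\omega_i[k]$ holds*

*(a) whenever $m\ge k+N+D-1$;*

*(b) whenever $m\ge k+D$ and $m\ge m_0$, where $m_0$ depends on the run but not on $k$.*

*A graph-aware observer achieves the equality for all $m\ge k+D$.*

*Proof.* Let $V_m$ be the column space of $Z[m]$. Call round $m\ge0$ *quiet* if $V_m=V_{m-1}$. The spaces are nested, $\dim V_{-1}=1$, and $\dim V_m\le N$. So at most $N-1$ rounds in the entire run are not quiet.

Let $q^*\ge k$ be quiet. Then $PV_{q^*-1}\subseteq V_{q^*}=V_{q^*-1}$, so the invertible matrix $M$ maps this space onto itself. The space contains the columns of $y[k]$. Hence (7) is solvable for $q=q^*$.

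Now let $m\ge q^*+D$. Step 3 selects some $q\le q^*$, so $m-q\ge D$. Then (7) holds at every follower $j$ from which $i$ can be reached. By (1),
$$\omega_i[k]-g_i[k|m]=\sum_j(M^{-1})_{ij}\big(y[k]-MZ[q-1]\Theta\big)_j=0 .$$

There is a quiet round in $[k,k+N-1]$, which proves (a). All rounds from some $q_0$ on are quiet. Taking $q^*=\max\{k,q_0\}$ and $m_0=q_0+D$ proves (b).

For the graph-aware observer, follower $j$ places $y_j[k]$ in block $j$ of an otherwise zero message. The network repeatedly multiplies these messages by $P$. After $l$ rounds, follower $i$ holds $(P^l)_{ij}y_j[k]$ for every $j$. Within $D$ rounds it thus knows $y_j[k]$ for all $j$ that reach it, and it applies (1). Until then it outputs $0$. ∎

Both controllers below use the steering kernel
$$K(s)=-B^Te^{-A^Ts}\Big(\int_0^\eta e^{-Ar}BB^Te^{-A^Tr}dr\Big)^{-1}\quad(0\le s\le\eta),\qquad K(s)=0\quad(s>\eta).$$
It exists by controllability and satisfies
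$$\int_0^\eta e^{-As}BK(s)\,ds=-I. \tag{8}$$
In both controllers the followers' inputs are zero before $t_0$.

### 3.3. Consensus tracking without $u_0(t)$

**Assumption 2.** $u_0=0$, $\dot w_i=Sw_i$ and $E=BF$, where $S$ and $F$ are known and $(S,E)$ is observable.

The *settling time* of a protocol is the least $T$ such that all $\tilde x_i(t)$ vanish for $t\ge T$, for every graph in $\mathbb G(N,D,\rho)$ and all initial states. Let $T_{\rm fd}$ and $T_{\rm ga}$ be its infima over fully distributed and graph-aware protocols.

Put $\bar w_i=w_i-w_0$, $\omega_i[0]=(\tilde x_i(0),\bar w_i(0))$, and $\omega[k]=0$ for $k\ge1$. On $[0,t_0]$,
$$\dot\xi_i=A\xi_i+Ee^{St}\sum_jl_{ij}\bar w_j(0).$$
By observability, follower $i$ knows $\sum_jl_{ij}\omega_j[0]$ at round $0$. Dividing by $l_{ii}$ gives $y_i[0]$.

Run the observer and write $g_i[0|m]=(\hat x_i[m],\hat w_i[m])$. The prediction of $\tilde x_i(t_m+\tau)$ is
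$$X_i[m]=e^{A(t_m+\tau)}\hat x_i[m]+\int_0^{t_m+\tau}e^{A(t_m+\tau-s)}\big[Bu_i(s-\tau)+Ee^{Ss}\hat w_i[m]\big]ds .$$
The control input is
$$u_i(t)=K(t-t_m)X_i[m]-Fe^{S(t+\tau)}\hat w_i[m],\qquad t_m\le t<t_{m+1}. \tag{9}$$

**Theorem 3.4.** *Under Assumptions 1 and 2,*
$$T_{\rm fd}=\tau+(N+D-1)h,\qquad T_{\rm ga}=\tau+Dh .$$
*Protocol (9) does not depend on $N$, $D$ or $\rho$, and its settling time on every class is at most $T_{\rm fd}+3\eta$.*

*Proof.* Let $\ell=N+D-1$. By Lemma 3.3(a), for $m\ge\ell$ we have $\hat w_i[m]=\bar w_i(0)$ and $X_i[m]=\tilde x_i(t_m+\tau)$. On $[t_m+\tau,t_{m+1}+\tau)$, equation (3) becomes
$$\dot{\tilde x}_i=A\tilde x_i+BK(t-t_m-\tau)\,\tilde x_i(t_m+\tau).$$
By (8), $\tilde x_i$ is zero at $t_\ell+\tau+\eta\le\tau+\ell h+3\eta$, and it remains zero. The graph-aware observer gives the same conclusion with $\ell=D$. Since $\eta$ is arbitrary, both upper bounds follow.

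The lower bounds follow from Lemma 3.2(a) and (c), with all $w_i=0$. For $\rho=1$, apply part (a) to the subclass $\mathbb G(N,D,1/2)$. ∎

### 3.4. Consensus tracking with $u_0(t)$

Assumption 2 is now dropped. The leader's input is unknown to all followers, and the disturbances need not be matched or generated by an exosystem.

**Assumption 3.** The signals $d_i$ in (3) are measurable. For a known $\epsilon>0$, $\|\tilde x_i(0)\|\le\epsilon$ and $\|d_i(t)\|\le\epsilon$ for all $i$ and $t$.

The *peak error* of a protocol is the supremum of $\|\tilde x_i(t)\|/\epsilon$ over $i$, $t$, the graphs in $\mathbb G(N,D,\rho)$, and the data allowed by Assumption 3. Let $J_{\rm fd}$ and $J_{\rm ga}$ be its infima over the two kinds of protocols.

Take $\eta=h$. Put $\omega_i[0]=\tilde x_i(t_0)$ and, for $k\ge1$,
$$\omega_i[k]=\int_{t_{k-1}}^{t_k}e^{A(t_k-s)}d_i(s)\,ds,\qquad v_i[k]=\int_{t_{k-1}}^{t_k}e^{A(t_k-s)}Bu_i(s-\tau)\,ds .$$
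Then $\|\omega_i[k]\|\le W:=\epsilon(1+2h)e^{2h\|A\|}$.

The input below is fixed up to time $t_k$ at round $k-1$, so $v_i[k]$ can be broadcast at that round. Follower $i$ obtains the observer's data from $l_{ii}y_i[0]=\xi_i(t_0)$ and
$$l_{ii}y_i[k]=\xi_i(t_k)-e^{A(t_k-t_{k-1})}\xi_i(t_{k-1})-\sum_jl_{ij}v_j[k].$$

A follower cannot tell when its estimate has become exact, so it must limit the damage done by early estimates. The identity $\sum_{l=0}^{m-k}P^ly[k]=\omega[k]-P^{m-k+1}\omega[k]$ gives
$$\Big\|\omega_i[k]-\sum_{l=0}^{m-k}(P^ly[k])_i\Big\|\le W\,(P^{m-k+1}\mathbf 1)_i . \tag{10}$$
This describes a ball that contains $\omega_i[k]$. Its center and radius can be read from $Z_i[m]$.

Let $\hat\omega_i[k|m]$ be the projection of $g_i[k|m]$ onto this ball, and put $\hat\omega_i[m|m-1]=0$. For $t_m\le t<t_{m+1}$, the control input is
$$u_i(t)=K(t-t_m)e^{A\tau}\Delta_i[m],\qquad \Delta_i[m]=\sum_{k\le m}e^{A(t_m-t_k)}\big(\hat\omega_i[k|m]-\hat\omega_i[k|m-1]\big). \tag{11}$$

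Write $\Lambda(\ell)=\sum_{l=0}^{\ell}\rho^l\|e^{Alh}\|$. The symbol $\asymp$ means equality up to positive factors that depend only on $A,B,\tau,h,\rho$.

**Theorem 3.5.** *Let Assumptions 1 and 3 hold.*

*(i) Protocol (11) is fully distributed and does not depend on $N$, $D$ or $\rho$. There is $C=C(A,B,\tau,h)$ such that, on every graph in $\mathbb G(N,D,\rho)$,*
$$\sup_{t\ge0}\big(\|\tilde x_i(t)\|+\|u_i(t)\|\big)\le C\epsilon\,\Lambda(N+D-1),\qquad \limsup_{t\to\infty}\|\tilde x_i(t)\|\le C\epsilon\,\Lambda(D).$$

*(ii) If $\rho e^{\alpha h}<1$, then $J_{\rm fd}\asymp J_{\rm ga}\asymp1$.*

*(iii) If $\rho e^{\alpha h}>1$, then*
$$J_{\rm fd}\asymp\rho^{N+D}\|e^{A(N+D)h}\|,\qquad J_{\rm ga}\asymp\rho^{D}\|e^{ADh}\| .$$

*Proof.* Below, $C$ denotes constants that depend only on $A,B,\tau,h$. Put
$$R_i[m]=\sum_{k\le m}e^{A(t_m-t_k)}\big(\omega_i[k]-\hat\omega_i[k|m]\big).$$

First we bound $R_i[m]$. The radius in (10) is at most $W\rho^{m-k+1}$, so
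$$\|\omega_i[k]-\hat\omega_i[k|m]\|\le2W\rho^{m-k+1}.$$
The projection leaves an exact estimate unchanged. By Lemma 3.3(a), the difference is therefore zero for $m-k\ge N+D-1$. Since $|t_m-t_k-(m-k)h|\le h$,
$$\|R_i[m]\|\le C\epsilon\,\Lambda(N+D-1). \tag{12}$$
By Lemma 3.3(b), $\Lambda(N+D-1)$ can be replaced by $\Lambda(D)$ for $m\ge m_0$. With the graph-aware observer, this replacement is valid for all $m$.

Second, we bound the input. The definitions give $\Delta_i[0]=\omega_i[0]-R_i[0]$ and
$$\Delta_i[m]=\omega_i[m]+e^{A(t_m-t_{m-1})}R_i[m-1]-R_i[m].$$
So $\Delta_i[m]$ and $u_i$ obey the same bounds as $R_i$, up to a constant.

Third, we bound the error. By (8), the input of round $k$ contributes $-e^{A(t-t_k)}\Delta_i[k]$ to $\tilde x_i(t)$ once $t\ge t_k+\tau+\eta$. Telescoping gives
$$\sum_{k\le m}e^{A(t_m-t_k)}\Delta_i[k]=\sum_{k\le m}e^{A(t_m-t_k)}\hat\omega_i[k|m].$$
Hence, for $t_m+\tau\le t\le t_{m+1}+\tau$,
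$$\tilde x_i(t)=e^{A(t-t_m)}\big(R_i[m]+\Delta_i[m]\big)+\int_{t_m}^te^{A(t-s)}d_i(s)\,ds+\int_{t_m+\tau}^te^{A(t-s)}Bu_i(s-\tau)\,ds .$$
Here $t-t_m\le\tau+2h$, so
$$\|\tilde x_i(t)\|\le C\big(\|R_i[m]\|+\|\Delta_i[m]\|+\epsilon\big).$$
Before time $t_0+\tau$ the error is at most $C\epsilon$. Together with (12), this proves (i). It also proves $J_{\rm ga}\le C\Lambda(D)$.

If $\rho e^{\alpha h}<1$, then $\Lambda$ is bounded by (2). The initial error gives $J_{\rm fd}\ge J_{\rm ga}\ge1$, which proves (ii).

If $\rho e^{\alpha h}>1$, then (2) gives $\Lambda(\ell)\asymp\rho^\ell\|e^{A\ell h}\|$. This yields the upper bounds in (iii). The lower bounds are Lemma 3.2, because a bounded shift of $T$ changes $\|e^{AT}\|$ by a bounded factor. ∎

**Remark 2.** Anonymity is essential for the lower bounds. Suppose the followers have distinct real labels $\lambda_i$, such as independent uniform random numbers. Append to $y[k]$ the columns $(\lambda_i^l)_{i\in\mathbb F}$, $0\le l<2^{k+1}$. By the Vandermonde determinant, $V_m$ is the whole space once $2^{m+1}\ge N$. Every round from $\lceil\log_2N\rceil$ on is then quiet. So $N-1$ can be replaced by $\lceil\log_2N\rceil$ in the upper bounds of both theorems.

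**Remark 3.** Protocol (11) tolerates bounded sensor noise. Suppose follower $i$ samples $\xi_i+\sum_jl_{ij}n_j$, with $\|n_j\|\le\epsilon$. Then $\omega_i[0]$ gains the term $n_i(t_0)$, and $\omega_i[k]$ gains $n_i(t_k)-e^{A(t_k-t_{k-1})}n_i(t_{k-1})$. These terms telescope to $n_i(t_m)$ in $R_i[m]$. Part (i) therefore holds with $3W$ in place of $W$ and a larger $C$. No robustness to errors in the messages is claimed.

### 3.5. Consensus tracking without a communication link

Without a link, the input delay plays the role of the latency. The proof uses signaling through the plant, a classical idea in decentralized control [15]. It needs exact continuous measurements and inputs that are integrable but unbounded.

**Proposition 3.6.** *Suppose no messages can be sent, and put $h=\tau$. Lemma 3.2 remains valid. For every $\delta>0$, the protocols above can be run without messages so that each $\tilde x_i(t)$ changes by at most $\delta\bar p\,e^{-t}$. Here $\bar p$ bounds the absolute values of the numbers they would have sent. In particular, Theorem 3.5(ii) and (iii) hold without a link.*

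*Proof.* A protocol without messages is a special case of Definition 1, so the lower bounds apply.

At round $m$ each follower has the same finite number of scalars to send. Divide $[t_m,t_m+2^{-m-1}\eta]$ into one slot per scalar, and fix a vector $\zeta$ with $B\zeta\ne0$.

On a slot that starts at $\theta$, let $\phi(t)=\sigma(t-\theta)^{-1/2}\zeta$ on the first half. On the second half, let $\phi$ be a bounded input that returns the solution of $\dot z=Az+B\phi$, $z(\theta)=0$, to zero. Scale $\phi$, keeping $\sigma>0$, so that $\|z(t)\|\le\delta e^{-t-\tau}$.

To send $p_j$, follower $j$ adds $p_j\phi$ to its input. All other forcing terms are bounded just after $\theta+\tau$, so
$$\lim_{s\downarrow0}\frac{\xi_i(\theta+\tau+s)-\xi_i(\theta+\tau)}{2\sigma\sqrt s}=B\zeta\sum_jl_{ij}p_j .$$
Follower $i$ thus obtains $\sum_ja_{ij}p_j$ before $t_{m+1}$.

The added motion has the stated size. It vanishes on $[0,t_0]$ and at every $t_k$, so the protocol's computations are unchanged.

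In Theorem 3.5, each number sent is bounded by $\max\{1,4W^2\}$ or by a constant times the bound on the input. A sufficiently small $\delta$, independent of the graph, therefore preserves the error bounds. ∎

## 4. Examples

The graphs in Lemma 3.2 contain small weights. The following two analytical examples use only the $0$–$1$ weights of [5].

**Example 1 (directed ring).** Take the path $0\to1\to\dots\to N$. Add the edge $N\to1$ in the first network and the edge $N-1\to1$ in the second. The vectors
$$z_i=N+i-2,\qquad z_i'=N+i-3$$
both give $y=(0,1,\dots,1)^T$. Lemma 3.1 applies with $b=D=N-1$ and $o=N$, and (6) equals $1/(4N-4)$.

Combine this with Theorem 3.4 and with the chain in Lemma 3.2(c) for $\rho=1$. Over $0$–$1$ graphs with at most $N$ followers, the infimal settling time is $\tau+(2N-2)h$ for fully distributed protocols and $\tau+(N-1)h$ for graph-aware ones. For $\alpha>0$, Theorem 3.5 shows that the optimal peak errors are $e^{2\alpha hN}$ and $e^{\alpha hN}$, up to factors polynomial in $N$. Up to such factors, full distribution squares the worst-case peak.

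**Example 2 (undirected, diameter two).** Let $\alpha>0$. Arrange $2\nu\ge4$ groups of $\mu$ followers in a cycle, and join consecutive groups completely. Add a hub that is joined to all other followers and is the only follower connected to the leader. Then $N=2\mu\nu+1$ and $D=2$. For $\mu=1$ this is the wheel graph.

Define $\theta>0$ by $\cosh\theta=1+1/(2\mu)$, so that $\theta\le\mu^{-1/2}$. Give the hub zero initial error. Give the groups at cyclic distance $j$ from a chosen group the initial error
$$\frac{\cosh(\theta(\nu-j))}{\cosh(\theta\nu)}\,v,\qquad\|v\|=\epsilon .$$
Then $\xi_i(0)=0$ in every group with $j\ge1$.

By rule (R) and induction, all followers in groups with $j\ge k+1$ share the record $I^k$. The groups at distances $\nu-1$ and $\nu$ therefore apply equal inputs on $[0,(\nu-1)h)$. Their initial errors differ by $v/(2\mu\cosh\theta\nu)$. For a suitable $v$, one of them has error at least
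$$\frac{\epsilon}{4\mu}\,e^{(\alpha h-\theta)\nu}$$
at time $\tau+(\nu-1)h$.

For any fixed $\mu>(\alpha h)^{-2}$, this is exponential in $N$, even if the common rule is designed for this very graph. The graph-aware protocol keeps the error below a constant independent of $N$.

## 5. Conclusion

For identical linear agents with summed relative measurements, anonymous fully distributed tracking costs exactly $N-1$ additional rounds in the worst case. The effect on the peak error is bounded when $\rho e^{\alpha h}<1$ and exponential in $N$ when $\rho e^{\alpha h}>1$. In both regimes the optimal peak has been determined up to constant factors, and one adaptive protocol attains it for all sizes and diameters. The corresponding laws for noisy links, bounded message length, heterogeneous agents and time-varying delays are not settled here.
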